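# Why does controllability make an invariant predictor OOD optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Koyama and Yamaguchi showed that an invariant predictor minimizes the worst-case Bregman risk over all environments if its feature satisfies a *controllability condition*. We prove their theorem by one chain of three equalities and one inequality. The inequality says that a convex function lies above its tangents. The proof needs no auxiliary predictor, no lemma on joint laws and no optimality theorem for conditional expectations. It covers cross entropy and infinite risks, and it drops the assumption that the loss is convex in the prediction. We also deduce their theorem on the Maximal Invariant Predictor.

## 1 Introduction

A predictor is often deployed under conditions unlike those of its training data. The Out-of-Distribution (OOD) generalization problem models these conditions by an environmental variable $\mathcal E$. Each environment $\epsilon\in\operatorname{supp}(\mathcal E)$ gives a law $P_\epsilon$ for the input $X$ and the target $Y$. For a loss $D$, write $R_\epsilon(f)=\mathbb E_\epsilon[D(Y,f(X))]$. A predictor $f^*$ is *OOD optimal* if

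$$
\sup_\epsilon R_\epsilon(f^*)\le\sup_\epsilon R_\epsilon(f)\qquad\text{for every measurable predictor } f. \tag{1}
$$

Rojas-Carulla et al. [9] established (1) for squared loss, with $f^*$ the regression on an invariant subset of coordinates. The main theorem of Koyama and Yamaguchi [6, Theorems 2.1 and B.3] extends this to nonlinear features and to Bregman losses that are convex in both arguments.

The proof in [6] has three stages. It first averages a competitor $f$ into an auxiliary predictor and applies Jensen's inequality. It then moves that predictor to another environment, using a lemma on joint laws. Finally, it invokes the optimality of conditional expectation [2], with a separate lemma for cross entropy. Later treatments of special settings [1, 7] reason more directly, by recognizing $f^*$ as the Bayes predictor of a suitable environment. How much of this work does the general theorem need?

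We show that it needs only the definition of the loss. We write the two risks as integrals against one measure and compare the integrands pointwise. Section 2 states the results informally and explains the idea. Section 3 compares the argument with earlier ones. Appendix A gives the formal statements, and **Appendix A.2 contains the whole proof of the main theorem**.

## 2 Theory

We first recall the objects involved. We then present the controllability theorem and its information-theoretic variant.

### 2.1 Preliminary remarks on invariant predictors and Bregman losses

A feature $\Phi=h(X)$ is *invariant* if all environments share one conditional law of $Y$ given $\Phi$. The mean of this law, $f^*(X)=\mathbb E[Y\mid\Phi]$, is its *invariant predictor*.

A *Bregman loss* is the height of a convex function $g$ above its tangent $T_a$ at the prediction $a$:

$$
D(y,a)=g(y)-T_a(y).
$$

The prediction enters only through the tangent. Since the tangent is affine, its average depends only on the mean of $y$.

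### 2.2 Controllability condition

**Theorem 2.1 (Controllability (Informal)).** *Let $\Phi$ be invariant. Suppose that every environment $\epsilon$ has a partner $\tilde\epsilon$ in which $\Phi$ has the same law and $X$ says nothing about $Y$ beyond $\Phi$. Then $\mathbb E[Y\mid\Phi]$ is OOD optimal for every Bregman loss.*

The formal version is Theorem A.2. It includes losses that [6] excludes. For example, $g(y)=-\log y$ gives $\partial_a^2D(y,a)=(2y-a)/a^3$, so this loss is not convex in $a$.

#### 2.2.1 Intuitive explanation of the proof (squared loss example)

Suppose that we predict an animal's weight $Y$ from a photograph $X$, and that $\Phi$ is the animal's appearance. As in the studio example of [6], the partner $\tilde\epsilon$ shows the same animals against a blank background.

Under squared loss, the risk of $f^*$ in $\epsilon$ is the average of $\operatorname{Var}(Y\mid\Phi)$. Moving to the studio does not change this average. In the studio, every prediction made from the photograph has conditional risk at least $\operatorname{Var}(Y\mid\Phi)$. Thus every predictor does at least as badly in $\tilde\epsilon$ as $f^*$ does in $\epsilon$.

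For a general Bregman loss, the variance becomes $\mathbb E[g(Y)\mid\Phi]-g(\mathbb E[Y\mid\Phi])$.

#### 2.2.2 Relation to the condition of Rojas-Carulla et al.

In [9], the input splits as $X=(X_S,X_N)$, the feature is $X_S$, and the partner has density $p(x_S,y\mid\epsilon)\,p(x_N\mid\epsilon)$. This density preserves the law of $X_S$ and makes $X_N$ independent of $(X_S,Y)$. Theorem 2.1 therefore applies, as observed in [6].

### 2.3 Maximal Invariant Predictor (MIP)

Koyama and Yamaguchi also propose to select an invariant feature by maximizing its mutual information with $Y$. Their guarantee follows from two applications of Theorem 2.1.

**Theorem 2.2 (MIP (Informal)).** *Suppose that some invariant feature is controllable, and that one invariant feature $\Phi_0$ determines all the others. Then $\Phi_0$ maximizes $I(Y;\Phi)$ over invariant features, and $\mathbb E[Y\mid\Phi_0]$ is OOD optimal.*

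The formal version is Theorem A.4.

## 3 Related Works & Discussion

**The partner environment.** The idea of defeating a competitor in an environment where its extra information is useless appears in [9] and [6]. The confounding-removing interventions of [4] serve a similar purpose. We take the partner from [6] unchanged. Liu et al. [8] give a variant of the MIP theorem. Wang et al. [11] allow general losses, but take the worst case over all laws obeying a structural equation, whereas a controllable family may be much smaller.

**The closest short arguments.** Ahuja et al. [1, Proposition 1] treat squared loss with constant conditional variance. Their supplement treats binary cross entropy by splitting the risk into an entropy and a divergence. Kühne, Schur and Peters [7, Assumption 1] use a counterpart of our Definition A.1 for the stable blanket of a causal graph. They work with scalar targets and finite risks, and they take the optimality of the mean as a hypothesis on the loss.

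Neither paper states the theorem of [6] in full, but their Bayes-predictor reasoning can be adapted to it. One transfers the risk of $f^*$ to $\tilde\epsilon$, identifies $f^*$ with $\mathbb E_{\tilde\epsilon}[Y\mid X]$, and applies [2]. This is the shortest earlier route we know, and our proof uses the same comparison of environments.

The saving is that the transfer and the optimality are no longer separate results to be proved. One formula for the conditional risk gives both. In particular, we never subtract two risks and cancel a gradient cross term, as the proof of [6, Lemma B.8] does following [2]. This is why infinite risks and zero predicted probabilities require no change to the argument.

**The tangent.** Describing a loss by the tangents of a convex function is classical; see Savage [10]. The quantity $\mathbb E g(Y)-g(\mathbb EY)$ is the Bregman information of [3]. These facts also underlie [2], and we claim none of them as new. Our contribution is to reduce the full controllability theorem to a single use of the tangent inequality.

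**Limitations.** Controllability is only a sufficient condition, and we offer no way to test it from data. It also does not make the optimal predictor unique (Example A.3). The notation "$f^*=\arg\min$" in [6] must therefore be read as (1), which is the inequality proved there.

## Appendix A. Formal versions of Theorems 2.1 and 2.2

Appendix A.1 fixes the definitions. Appendix A.2 proves the controllability theorem, and Appendix A.3 deduces the MIP theorem.

### A.1 Setup

All variables take values in Euclidean spaces, and all maps are Borel. The target and the predictions lie in a convex Borel set $C\subseteq\mathbb R^d$.

**Losses.** We take $D(y,a)=g(y)-T_a(y)$ in either of two cases.

- *Differentiable Bregman loss.* The function $g:C\to\mathbb R$ is convex and differentiable, and $T_a(y)=g(a)+\langle\nabla g(a),y-a\rangle$.
- *Kullback–Leibler loss, or cross entropy for one-hot targets.* The set $C$ is the closed probability simplex, $g(y)=\sum_i y_i\log y_i$, and $T_a(y)=\sum_i y_i\log a_i$. We use $0\cdot(-\infty)=0$.

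In both cases, for every law $\mu$ on $C$ with mean $\bar y$,

$$
T_a\le g,\qquad T_a(a)=g(a),\qquad \int T_a\,d\mu=T_a(\bar y). \tag{2}
$$

In the first case, these are the basic properties of a tangent. In the second, the inequality follows from $\sum_{y_i>0}y_i\log(a_i/y_i)\le\sum_{y_i>0}(a_i-y_i)\le0$. The last identity holds term by term, even when $a_i=0$, because $y_i\ge0$.

**Invariance.** A feature $\Phi=h(X)$ is invariant if one probability kernel $K_z(dy)$ is a conditional law of $Y$ given $\Phi=z$ under every $P_\epsilon$. As the notation $\mathbb E[Y\mid\Phi]$ presupposes, these laws have means. The invariant predictor is $f^*(X)=\int y\,K_\Phi(dy)$.

**Definition A.1 (Controllability).** An invariant feature $\Phi$ is *controllable* if, for each environment $\epsilon$, there is an environment $\tilde\epsilon$ such that:

- **(C1)** $\Phi$ has the same law under $P_\epsilon$ and $P_{\tilde\epsilon}$.
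- **(C2)** $Y\perp X\mid\Phi$ under $P_{\tilde\epsilon}$. Equivalently, since $\Phi$ is a function of $X$, the conditional law of $Y$ given $X$ under $P_{\tilde\epsilon}$ is $K_\Phi$.

This includes the condition of [6, Definition B.1]. There an environment has coordinates $(\epsilon_\phi,\epsilon_\psi)$, and the first coordinate is defined so that it determines the law of $\Phi$. The condition asks for (C2) at some $\tilde\epsilon=(\epsilon_\phi,\tilde\epsilon_\psi)$. The first coordinate is unchanged, so (C1) holds.

### A.2 Proof of the formal version of Theorem 2.1

**Theorem A.2.** *Let $D$ be a loss as in Appendix A.1, and let $\Phi$ be invariant and controllable. Then $f^*(X)=\mathbb E[Y\mid\Phi]$ minimizes $\sup_\epsilon R_\epsilon(f)$ over all measurable predictors $f$.*

*Proof.* Put

$$
M=\int y\,K_\Phi(dy)=f^*(X),\qquad G=\int g(y)\,K_\Phi(dy).
$$

These are the same functions of $\Phi$ in every environment. By (2), the $K_\Phi$-average of $D(\cdot,a)$ is $G-T_a(M)$. Hence, for any predictor $f$ and any environment $\epsilon$,

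$$
\begin{aligned}
R_\epsilon(f^*)
&=\mathbb E_\epsilon\big[G-g(M)\big]
&&\text{conditioning on }\Phi,\text{ as }T_M(M)=g(M),\\
&=\mathbb E_{\tilde\epsilon}\big[G-g(M)\big]
&&\text{by (C1)},\\
&\le\mathbb E_{\tilde\epsilon}\big[G-T_{f(X)}(M)\big]
&&\text{as }T_{f(X)}\le g,\\
&=R_{\tilde\epsilon}(f)
&&\text{conditioning on }X,\text{ by (C2)}.
\end{aligned}
$$

Take the supremum over $\epsilon$. ∎

No finiteness of the risks is assumed. Conditioning is valid because $D\ge0$. The average of $g-T_a$ may be split because one of the two terms is always $K_z$-integrable: the affine function $T_a$ in the differentiable case, and the bounded function $g$ in the Kullback–Leibler case.

The conclusion cannot be strengthened to uniqueness, even under the hypotheses of [6].

**Example A.3.** Take squared loss and two environments, with $Y$ a fair bit in both. Let $X=1/2$ in the first environment and $X=Y$ in the second. A constant feature is invariant and controllable, with the first environment as the partner of both. Its predictor $f^*\equiv1/2$ has worst-case risk $1/4$. So does $f(x)=x$.

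### A.3 Proof of the formal version of Theorem 2.2

Mutual information is computed under the pooled law $P$, the mixture of the $P_\epsilon$ over $\mathcal E$. We use the standard chain rule [5]: if $V$ is a function of $U$, then

$$
I(Y;U)=I(Y;V)+I(Y;U\mid V). \tag{3}
$$

The last term is nonnegative, and it vanishes exactly when $Y\perp U\mid V$.

**Theorem A.4.** *Let $\Phi$ be invariant and controllable. Suppose that every invariant feature is a function of one invariant feature $\Phi_0$.*

1. *The feature $\Phi_0$ maximizes $I(Y;\cdot)$ over invariant features, and $f_0(X)=\mathbb E[Y\mid\Phi_0]$ is OOD optimal.*
2. *If the maximum is finite, then for every maximizer $\Phi^*$, the OOD optimal predictor $f_0(X)$ is a version of $\mathbb E[Y\mid\Phi^*]$ under $P$.*

*Proof.* By (3), $\Phi_0$ is a maximizer. Fix $\epsilon$, and apply Theorem A.2 to this single environment, with $\Phi_0$ as both input and feature. Controllability then holds with $\tilde\epsilon=\epsilon$. Since $f^*(X)=\mathbb E[Y\mid\Phi]$ is a function of $\Phi_0$, we obtain $R_\epsilon(f_0)\le R_\epsilon(f^*)$. This holds for every $\epsilon$, and $f^*$ is OOD optimal by Theorem A.2. Hence so is $f_0$.

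If $I(Y;\Phi^*)=I(Y;\Phi_0)<\infty$, then (3) gives $Y\perp\Phi_0\mid\Phi^*$. As $\Phi^*$ is a function of $\Phi_0$, the two conditional means agree $P$-almost surely. ∎

The finiteness in part 2 is left implicit in [6], and it is needed. Take squared loss and one environment in which $X=Y$ is a standard Gaussian in $\mathbb R^2$. The first coordinate has infinite mutual information with $Y$, yet its predictor has risk $1$ while the optimum is $0$.

The proof in [6] passes through the claim $\sigma(\Phi)=\sigma(\Phi_0)$, which ours does not use. That claim can fail when environments have different supports. In Example A.3, the feature $\Phi_0=X$ is invariant, while the controllable feature $\Phi$ is constant.
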